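# Total Curvature of Affine-Scaling Trajectories

Claude

*Autonomous unpublished manuscript*

## — Lower and Upper Bounds via Parametric Programming —

**Abstract**

Ohara and Tsuchiya measured the cost of following the central trajectory by an integral of the embedding curvature of the feasible region. For linear programs with $n$ variables they bounded this integral by $O(n^{3.5}\log(\bar\chi_A^*+n))$, where $\bar\chi_A^*$ depends only on the constraint matrix. The central trajectory is one of many dual geodesics of the feasible region, namely the affine-scaling trajectories. We determine how far the bound extends to the others.

Each geodesic has an associated parametric program. Let $N$ be the number of chords needed to approximate its optimal value function within twice the barrier parameter $p$. For every proper cone and every $p$-normal barrier, the curvature integral is at least $(N-1)/(8\sqrt p)$. For linear programs with the logarithmic barrier, it is $O(Nn^{2.5}\log(\bar\chi_A^*+n))$. Consequently, there are maximum flow problems on which every $p$-normal barrier has a trajectory of total curvature $2^{\Omega(n)}/\sqrt p$. For the logarithmic barrier and a starting point $x^0$, we also prove the bound $O(n^{2.5}\log(\bar\chi_A^*+n)+n\sqrt{M\log(\bar\chi_A^*+M)})$, where $M=n+\sum_i x_i^*/x_i^0$ and $x^*$ is optimal. The exponent $1/2$ of $M$ cannot be lowered, even for totally unimodular matrices.

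**Key words:** interior-point methods, information geometry, embedding curvature, affine-scaling trajectory, parametric programming, shadow-vertex method, network flows

## 1 Introduction

### 1.1 Setting and background

Let $\Omega$ be a proper open convex cone in a finite-dimensional space $\mathbf E$, and let $\Omega^*\subset\mathbf E^*$ be its open dual cone. Let $\psi$ be a smooth $p$-normal barrier on $\Omega$, that is, a $p$-logarithmically homogeneous self-concordant barrier. For a surjective linear map $A:\mathbf E\to\mathbf R^m$, assume that
$$\mathcal P=\{x\in\Omega\mid Ax=b\}$$
is nonempty. Given $a,c\in\mathbf E^*$, we study the curve $\gamma=\gamma_{a,c}$ defined by
$$x(t)=\arg\min\{\langle a+tc,x\rangle+\psi(x)\mid x\in\mathcal P\}. \tag{1}$$
Its domain is the open interval of those $t$ for which $a+tc+\operatorname{Im}A^\top$ meets $\Omega^*$. If $\mathcal P$ is bounded, the domain is $\mathbf R$.

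These curves are the geodesics of $\mathcal P$ for the dual connection $\nabla^*$. The choice $a=0$, $t>0$ gives the central trajectory of $\min\{\langle c,x\rangle\mid x\in\mathrm{cl}(\mathcal P)\}$. The choice $a=-\nabla\psi(x^0)$, $t\ge0$ gives the affine-scaling trajectory starting at $x^0$ [5]. A geodesic also arises when one reoptimizes by moving the cost linearly at a fixed barrier weight.

Let $H^*_{\mathcal P}$ be the embedding curvature of $\mathcal P$ with respect to $\nabla^*$. For an interval $J$, put
$$\mathcal I(\gamma;J)=\int_J\frac1{\sqrt2}\|H^*_{\mathcal P}(\dot\gamma,\dot\gamma)\|^{1/2}dt .$$
The integral over the whole curve or trajectory is its *total curvature* $\mathcal I(\gamma)$.

**[Curvature of the central trajectory]**

Ohara and Tsuchiya [18] showed that their predictor-corrector algorithm, with a neighborhood of width $\beta\to0$, follows the central trajectory in $(\mathcal I+o(1))/\sqrt\beta$ iterations. For linear programs they proved
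$$\mathcal I(\text{central trajectory})=O(n^{3.5}\log(\bar\chi_A^*+n)). \tag{2}$$
Their proof compares $\mathcal I$ with the primal-dual integral of Sonnevend, Stoer and Zhao [19]. That integral had been bounded by Monteiro and Tsuchiya [16], using ideas of Vavasis and Ye [20]. The comparison was extended to symmetric cones in [13]. Dadush, Huiberts, Natura and Végh [7] later gave an algorithm with $O(n^{2.5}\log n\,\log(\bar\chi_A^*+n))$ iterations.

The primal-dual integral is attached to the central trajectory, whereas $H^*_{\mathcal P}$ is a tensor on all of $\mathcal P$. This raises a question specific to the framework of [18]. Does (2) reflect a property of the region, valid along all its geodesics? If it does not, what determines the curvature of a geodesic?

**[Interior trajectories and the simplex method]**

The closest earlier work is that of Megiddo and Shub [15]. They showed that affine-scaling trajectories near the boundary follow edges, and that on a Klee–Minty cube they can pass near every vertex. This strongly suggests a negative answer to the first question. Their analysis is a limiting one for the logarithmic barrier and does not estimate $\mathcal I$.

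Exponential lower bounds for the central trajectory itself are known for the logarithmic barrier [1] and for all self-concordant barriers [3]. They use extremely ill-conditioned matrices. In the other direction, Allamigeon, Dadush, Loho, Natura and Végh [2] bounded the cost of following the central trajectory by the lengths of certain shadow-vertex paths. We know of no earlier two-sided estimate for general geodesics.

### 1.2 Outline and main results

Associate with $\gamma_{a,c}$ the concave function
$$V(t)=\min\{\langle a+tc,w\rangle\mid w\in\mathrm{cl}(\mathcal P)\}.$$
For a compact interval $J$ in the domain of $\gamma$, let $\operatorname{sag}(J)$ be the largest amount by which $V$ exceeds its chord over $J$. Let $N(J)$ be the least number of intervals in a partition of $J$ such that each has sag at most $2p$. The barrier enters this definition only through $p$.

Section 2 collects elementary facts. In Section 3 we prove, for every cone and every $p$-normal barrier,
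$$\mathcal I(\gamma;J)\ge\frac{N(J)-1}{8\sqrt p}.$$
In Section 4 we prove, for linear programs with the logarithmic barrier,
$$\mathcal I(\gamma;J)=O\big(N(J)\,n^{2.5}\log(\bar\chi_A^*+n)\big).$$
In that setting, $N$ therefore determines the curvature of every geodesic up to a factor $\mathrm{poly}(n)\log(\bar\chi_A^*+n)$ and the additive term in the lower bound. Along the central trajectory $V$ is linear and $N=1$, which explains (2). We claim no novelty for this special case.

Section 4 also bounds the total curvature of an affine-scaling trajectory in terms of the quantity $M$ of the abstract. Section 5 shows, using maximum flow problems, that the growth $\sqrt M$ in that bound is attained up to a factor polynomial in $n$. Thus, for totally unimodular matrices, a polynomial bound like (2) holds when $M$ is polynomially bounded and fails otherwise.

Finally, we compare the worst geodesic of a bounded region with its worst shadow-vertex path. For shortest path problems on acyclic graphs with $v$ nodes and the logarithmic barrier, the worst total curvature is $v^{\Theta(\log v)}$.

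## 2 Dual Geodesics and Embedding Curvature

**[Normal barriers]**

Write $s(x)=-\nabla\psi(x)\in\Omega^*$ and $G=\nabla^2\psi(x)$. Let $\|\cdot\|_x$ be the norm defined by $G$, and let $\|\cdot\|_s$ be its dual norm, where $s=s(x)$. We use the following facts from [17]:
$$\langle s(x),x\rangle=p,\qquad \|x\|_x=\sqrt p,\qquad |D^3\psi(x)[X,Y,Z]|\le2\|X\|_x\|Y\|_x\|Z\|_x .$$
Moreover, the closed unit ball of $\|\cdot\|_x$ centered at $x$ lies in $\mathrm{cl}(\Omega)$. An element of $\mathrm{cl}(\Omega^*)$ is nonnegative on this ball, so
$$\|r\|_{s(x)}\le\langle r,x\rangle\qquad\text{for } r\in\mathrm{cl}(\Omega^*). \tag{3}$$

**[Geodesics]**

The optimality condition for (1) reads
$$s(t):=s(x(t))=a+tc-A^\top y(t).$$
In $s$-coordinates, the tangent space of $\mathcal P$ is $G(\operatorname{Ker}A)$, and its orthogonal complement is $\operatorname{Im}A^\top$. The vector $\nabla^*_{\dot\gamma}\dot\gamma$ has coordinates $\ddot s=-A^\top\ddot y$. It is therefore normal to $\mathcal P$, and $H^*_{\mathcal P}(\dot\gamma,\dot\gamma)=\ddot s$, as in [18, Lemma 5.4]. Put
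$$h(t)=\tfrac12\|\ddot s(t)\|_{s(t)},\qquad \ell(t)=\|\dot s(t)\|_{s(t)}=\|\dot x(t)\|_{x(t)},\qquad F(t)=b^\top y(t).$$
Then $\mathcal I(\gamma;J)=\int_J\sqrt h\,dt$. This integral is invariant under affine changes of $t$.

**Lemma 2.1** *The following hold.*

1. $\ell(t)=\min\{\|r\|_{s(t)}\mid r\in c+\operatorname{Im}A^\top\}$ *and* $\langle c,\dot x\rangle=-\ell^2$.
2. $h\le\ell^2$.
3. $\langle s(t),w\rangle=\langle a+tc,w\rangle-F(t)$ *for all* $w\in\mathrm{cl}(\mathcal P)$, *and* $V-p\le F\le V$.
4. $|\ddot F|\le2\sqrt p\,h$.

**Proof.** We have $\dot s=-G\dot x=c-A^\top\dot y$ and $A\dot x=0$. Hence $\dot s$ is orthogonal to $\operatorname{Im}A^\top$, which gives claim 1.

Next, $\ddot s=-G\ddot x-D^3\psi[\dot x,\dot x]$, where $G\ddot x$ is tangent and $\ddot s$ is normal. So $\ddot s$ is an orthogonal projection of $-D^3\psi[\dot x,\dot x]$, whose norm is at most $2\ell^2$. This gives claim 2.

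The identity in claim 3 follows from $Aw=b$. Its left side is nonnegative, and equals $p$ at $w=x(t)$. This gives the two inequalities.

Finally, $\ddot F=\langle A^\top\ddot y,x\rangle=-\langle\ddot s,x\rangle$ and $\|x\|_x=\sqrt p$. ■

## 3 Curvature Integral and the Optimal Value Function

**Theorem 3.1** *For every proper cone, every $p$-normal barrier, every geodesic $\gamma$ and every compact interval $J$ in its domain,*
$$\mathcal I(\gamma;J)\ge\frac{N(J)-1}{8\sqrt p}.$$

The function $V$ is concave and Lipschitz on $J$. Hence the sag is continuous in the endpoints, is monotone under inclusion, and tends to zero uniformly with the length of the interval. The theorem rests on the following lemma.

**Lemma 3.2** *If $\operatorname{sag}(J)\ge2p$, then $\mathcal I(\gamma;J)\ge1/(8\sqrt p)$.*

**Proof.** Shrinking $J=[t_0,t_1]$, we may assume that its sag equals $2p$. Let $\rho=\rho(t)=\min(t-t_0,t_1-t)$.

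We first bound the speed. The vector $s(t+\rho)-s(t-\rho)$ lies in $2\rho c+\operatorname{Im}A^\top$. By Lemma 2.1 and (3),
$$\begin{aligned}
2\rho\,\ell(t)&\le\langle s(t+\rho)+s(t-\rho),x(t)\rangle\\
&=2p+2F(t)-F(t+\rho)-F(t-\rho)\\
&\le4p+2V(t)-V(t+\rho)-V(t-\rho)\le8p .
\end{aligned}$$
Therefore $\rho\sqrt h\le\rho\ell\le4p$ on $J$.

Let $t_*$ be a point at which the sag is attained. Since $V-p\le F\le V$, the function $F$ exceeds its own chord by at least $p$ at $t_*$. This excess equals $-\int_J k(t_*,t)\ddot F(t)\,dt$, where $k$ is the Green function of $-d^2/dt^2$ on $J$ with zero boundary values. It satisfies
$$0\le k(t_*,t)\le\frac{(t-t_0)(t_1-t)}{t_1-t_0}\le\rho(t).$$
Consequently,
$$p\le\int_J\rho\,|\ddot F|\,dt\le2\sqrt p\int_J(\rho\sqrt h)\sqrt h\,dt\le8p^{3/2}\,\mathcal I(\gamma;J).\qquad■$$

**Proof of Theorem 3.1.** Partition $J$ from left to right, always taking the longest interval with sag at most $2p$. This produces at least $N(J)$ intervals, and all but the last have sag exactly $2p$. Apply Lemma 3.2 to each of these. ■

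The same quantity bounds the number of straight steps in dual coordinates, with no passage to narrow neighborhoods.

**Proposition 3.3** *Let $\hat s:J\to\mathrm{cl}(\Omega^*)$ be piecewise affine with $K$ pieces. Suppose that $\hat s(t)\in a+tc+\operatorname{Im}A^\top$ and $\langle\hat s(t),x(t)\rangle\le2p$ for all $t\in J$. Then $K\ge N(J)$.*

**Proof.** Write $\hat s=a+tc-A^\top\hat y$. On each piece $b^\top\hat y$ is affine, and
$$0\le V-b^\top\hat y\le\langle\hat s(t),x(t)\rangle\le2p.$$
So each piece has sag at most $2p$. ■

The condition $\langle\hat s(t),x(t)\rangle\le2p$ holds, in particular, throughout the unit Dikin ellipsoid at $s(t)$.

## 4 Linear Programming

In this section $\Omega=\mathbf R^n_{++}$ with $n\ge2$, and $\psi(x)=-\sum_i\log x_i$. Thus $p=n$ and $s(x)=x^{-1}$. We write $\circ$ for the elementwise product and $e$ for the vector of ones. Quotients of vectors are elementwise, and unmarked norms are Euclidean. The condition numbers are
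$$\bar\chi_A=\max_B\|A_B^{-1}A\|,\qquad\bar\chi_A^*=\inf_D\bar\chi_{AD},$$
where $B$ ranges over bases and $D$ over positive diagonal matrices. All constants implied by $O(\cdot)$ are absolute.

**Theorem 4.1** *For every geodesic $\gamma$ and every compact interval $J$ in its domain,*
$$\mathcal I(\gamma;J)=O\big(N(J)\,n^{2.5}\log(\bar\chi_A^*+n)\big).$$

If $\min\{c^\top x\mid x\in\mathrm{cl}(\mathcal P)\}$ has an optimal solution, define, for $x^0\in\mathcal P$,
$$M(x^0)=n+\min_{x^*\text{ optimal}}\ \sum_i\frac{x_i^*}{x_i^0}.$$
On the central trajectory $M(x^0)\le2n$. More generally, if $x^0\ge\bar x/\theta$ for a point $\bar x$ of the central trajectory and some $\theta>0$, then $M(x^0)\le(1+\theta)n$.

**Theorem 4.2** *Suppose that the linear program has an optimal solution. With $M=M(x^0)$, the affine-scaling trajectory starting at $x^0$ has total curvature*
$$O\Big(n^{2.5}\log(\bar\chi_A^*+n)+n\sqrt{M\log(\bar\chi_A^*+M)}\Big). \tag{4}$$

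Both theorems follow from one estimate for geodesic segments.

**Proposition 4.3** *Let $w\in\mathrm{cl}(\mathcal P)$ and $M\ge n$ satisfy $\langle s(t_0),w\rangle\le M$ and $\langle s(t_1),w\rangle\le M$. Then $\mathcal I(\gamma;[t_0,t_1])$ is bounded by (4).*

The proof adapts three ideas from the analysis of the central trajectory. They are the separation of variables into layers [20], the division of a path into parts on which each coordinate is nearly constant or nearly proportional to $1/t$ [2], and the description of coordinates by circuits [8]. The results of those papers do not apply directly to general geodesics, so we give complete arguments.

**[Notation]**

Put $X=\operatorname{diag}(x(t))$ and $u=\dot x/x$. Let $Q=XA^\top(AX^2A^\top)^{-1}AX$. Then $Qu=0$ and $X\dot s=-u$. Moreover, $X\ddot s=2u\circ u-X^{-1}\ddot x$, where $X\ddot s\in\operatorname{Im}Q$ and $X^{-1}\ddot x\in\operatorname{Ker}Q$. Hence
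$$u=-(I-Q)Xc,\qquad\ell=\|u\|,\qquad h=\|Q(u\circ u)\|. \tag{5}$$
Column scaling changes neither these quantities nor the hypothesis of Proposition 4.3. It therefore suffices to prove the proposition with $\chi=\bar\chi_A$ in place of $\bar\chi_A^*$.

A nonzero vector of $\operatorname{Ker}A$ with minimal support is called *elementary*. We use three standard facts (see, e.g., [10]).

* **(a)** If $g$ is elementary and $i,j\in\operatorname{supp}g$, then $|g_i|\le\chi|g_j|$. Indeed, extending $\operatorname{supp}g\setminus\{j\}$ to a basis $B$ gives $g_B=-g_jA_B^{-1}A_j$.
* **(b)** Every $v\in\operatorname{Ker}A$ is a sum of at most $n$ elementary vectors whose nonzero entries have the same signs as the corresponding entries of $v$.
* **(c)** $|Q_{ij}|\le\chi\min(x_i/x_j,\,x_j/x_i)$. Indeed, by the Cauchy–Binet formula, $XQX^{-1}$ is a convex combination of the matrices $A_B^{-1}A$ padded with zero rows, and $Q$ is symmetric.

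We normalize $[t_0,t_1]=[0,1]$. By symmetry it suffices to treat $0<t\le1/2$. Put
$$r^0=s(0),\qquad r^1=s(1),\qquad r(t)=(1-t)r^0+tr^1,\qquad\Gamma=8nM\chi .$$
Since $s(t)-r(t)\in\operatorname{Im}A^\top$, every $z\in\mathrm{cl}(\mathcal P)$ satisfies
$$\langle s(t),z\rangle+\langle r(t),x(t)\rangle=n+\langle r(t),z\rangle .$$
Both terms on the left are nonnegative, and $\langle r(t),w\rangle\le M$. Therefore
$$\langle r(t),x(t)\rangle\le2M,\qquad z_i\le\big(n+\langle r(t),z\rangle\big)\,x_i(t). \tag{6}$$

**[Staircase approximation]**

Let $\omega_j(t)=\min\{1/r^0_j,\ 1/(tr^1_j)\}$. For $0<t\le1/2$ we have $1/2\le r_j(t)\omega_j(t)\le2$. For an elementary vector $g$ and an index $i$, define
$$\theta_g(t)=\min\Big\{\min_{j:\,g_j<0}w_j,\ \min_{j:\,g_j>0}\omega_j(t)\Big\},\qquad
\varphi_i(t)=\max\Big\{w_i,\ \max_{g:\,g_i>0}\theta_g(t)\Big\}.$$
Minima and maxima over empty sets are omitted.

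**Lemma 4.4** *For $0<t\le1/2$ and every $i$, we have $\varphi_i(t)/\Gamma\le x_i(t)\le\Gamma\varphi_i(t)$.*

**Proof.** For the upper bound we may assume $x_i>2w_i$. Applying (b) to $x-w$ gives an elementary summand $g$ with $g_i\ge x_i/(2n)$. If $g_j<0$, then $|g_j|\le w_j$. If $g_j>0$, then $g_j\le x_j\le2M/r_j\le4M\omega_j$ by (6). By (a), $g_i\le4M\chi\theta_g$, and so $x_i\le\Gamma\varphi_i$.

For the lower bound, (6) with $z=w$ gives $w_i\le2Mx_i$. Let $g$ be elementary with $g_i>0$ and $\theta_g>0$, scaled so that $\|g\|_\infty=\theta_g$. Then $z=w+g$ lies in $\mathrm{cl}(\mathcal P)$, and $\langle r(t),z\rangle\le M+2n$. By (a) and (6),
$$\theta_g/\chi\le z_i\le(M+3n)x_i\le4Mx_i .\qquad■$$

Each $\varphi_i$ is built by maxima and minima from at most $2n$ constants, $w_j$ and $1/r^0_j$, and from the $n$ functions $1/(tr^1_j)$. Let $Z$ consist of $\log(1/2)$ and all values of $\log t$ at which one of these constants equals one of these functions. Then $|Z|\le2n^2+1$. We now show that the curvature decays exponentially away from $Z$.

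**Lemma 4.5** *Let $0<t\le1/2$, $K=\exp(\operatorname{dist}(\log t,Z))$ and $\varepsilon=\Gamma^5/K$. If $\varepsilon\le1$, then*
$$t^2h(t)\le9\varepsilon,\qquad\langle tu,\ tu+e\rangle\ge-2\sqrt n\,\varepsilon .$$

**Proof.** The interval $[t/K,tK]$ lies in $(0,1/2]$. In its interior, the order of the constants and functions above does not change. So each $\varphi_i$ coincides on the interval with a single one of them, which is positive by Lemma 4.4.

Let $U$ be the set of indices for which $\varphi_i$ is constant there. Let $S$ be the set for which it is proportional to $1/t$. For a vector $v$, let $v_U$ and $v_S$ denote its restrictions, padded with zeros.

If $i\in U$ and $j\in S$, then $|\log(\varphi_i(t)/\varphi_j(t))|\ge\log K$. By Lemma 4.4 and (c), the off-diagonal blocks of $Q$ have operator norm at most $\delta=n\chi\Gamma^2/K$. The same holds for $I-Q$. Put $R=\sqrt n\,\Gamma^2$. Since $\Gamma\ge8n^2\chi$,
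$$\delta R\le\varepsilon/8,\qquad \sqrt n/K\le R/K\le\varepsilon/8,\qquad K\ge2 .$$
We make three estimates. In each, the bounds on $v$ come from Lemma 4.4.

1. Let $v=e-x(tK)/x(t)$. Then $Qv=0$, $\|v\|\le R$ and $\|v_S-e_S\|\le R/K$. The $U$-part of $Qv_S$ has norm at most $\delta\|v_S\|$. Its $S$-part equals $-(Qv_U)_S$ and has norm at most $\delta\|v_U\|$. Hence $\|Qv_S\|\le\delta R$, and
$$\|Qe_S\|\le\varepsilon/4 .$$

2. For any $t'$ we have $s(t')-s(t)\in(t'-t)c+\operatorname{Im}A^\top$. Thus (5) gives
$$(t'-t)u=(I-Q)v,\qquad v=e-x(t)/x(t'). \tag{7}$$
Take $t'=tK$. Then $\|v_U\|\le R$ and $\|v_S\|\le RK$. The $U$-part of (7) yields
$$\|tu_U\|\le\frac{R+\delta RK}{K-1}\le\varepsilon/2 .$$

3. Take $t'=t/K$ in (7). Then $\|v_U\|\le R$ and $\|v_S-e_S\|\le R/K$. The $S$-part of (7) yields
$$\|(1-1/K)tu_S+e_S\|\le\|Qe_S\|+\delta R+R/K\le\varepsilon/2 .$$
Hence $\|tu_S+e_S\|\le2(\varepsilon/2+\sqrt n/K)\le5\varepsilon/4$.

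It follows that $tu=-e_S+\Delta$ with $\|\Delta\|\le2\varepsilon$. Therefore
$$t^2h=\|Q(e_S-2\Delta_S+\Delta\circ\Delta)\|\le\varepsilon/4+4\varepsilon+4\varepsilon^2\le9\varepsilon .$$
Also $\langle tu,tu+e\rangle=\|\Delta\|^2+\langle\Delta,e_U-e_S\rangle\ge-2\sqrt n\,\varepsilon$. ■

**Proof of Proposition 4.3.** Use the variable $\tau=\log t\le\log(1/2)$. Let $W$ be the set of such $\tau$ with $\operatorname{dist}(\tau,Z)<5\log\Gamma$, and let $W^c$ be the rest. Then
$$|W|\le10|Z|\log\Gamma,\qquad\int_{W^c}\varepsilon\,d\tau\le2|Z|,\qquad\int_{W^c}\sqrt\varepsilon\,d\tau\le4|Z| .$$
By Lemma 4.5, the contribution of $W^c$ to $\mathcal I=\int\sqrt{t^2h}\,d\tau$ is at most $12|Z|$.

To handle $W$, consider $f(t)=\langle r^0,x(t)\rangle$. By (6), $0\le f\le4M$ on $(0,1/2]$. Since $r^0\in s(t)-tc+\operatorname{Im}A^\top$, Lemma 2.1 gives
$$\frac{df}{d\tau}=t\langle s(t)-tc,\dot x\rangle=\langle tu,\ tu+e\rangle\ge\frac{\|tu\|^2-n}{2}.$$
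The integral of $df/d\tau$ over $W\cup W^c$ is at most $4M$. By Lemma 4.5, its integral over $W^c$ is at least $-4\sqrt n|Z|$. Hence
$$\int_W\|tu\|^2d\tau\le n|W|+8M+8\sqrt n|Z| .$$
Now $\sqrt{t^2h}\le\|tu\|$. By the Cauchy–Schwarz inequality, $W$ contributes at most
$$\sqrt{|W|\big(n|W|+8M+8\sqrt n|Z|\big)}=O\big(n^{2.5}\log\Gamma+n\sqrt{M\log\Gamma}\big).$$

Finally, $\log\Gamma=O(\log(\chi+M))$. Distinguishing the cases $M\le n^4$ and $M>n^4$ shows that $n^{2.5}\log M=O(n^{2.5}\log n+n\sqrt M)$. This gives (4). ■

**Proof of Theorem 4.1.** Let $[t_0,t_1]$ have sag at most $2n$, and let $w$ attain $V$ at its midpoint $\bar t$. The two numbers $\langle a+t_ic,w\rangle-V(t_i)$, $i=0,1$, are nonnegative. Their sum is $2V(\bar t)-V(t_0)-V(t_1)\le4n$. By Lemma 2.1, $\langle s(t_i),w\rangle\le5n$. Apply Proposition 4.3 with $M=5n$ to each of the $N(J)$ intervals. ■

**Proof of Theorem 4.2.** The dual program is feasible, so the trajectory exists for all $t\ge0$. Let $x^*$ attain the minimum in $M(x^0)$. Then
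$$\langle s(t),x^*\rangle=n+\langle s(0)+tc,\ x^*-x(t)\rangle\le n+\langle s(0),x^*\rangle=M .$$
Apply Proposition 4.3 on $[0,t]$ with $w=x^*$, and let $t\to\infty$. ■

## 5 Network Flows and Shadows

### 5.1 A maximum flow problem

If $A$ is totally unimodular, then $\bar\chi_A\le n$. By (2), the central trajectory then has polynomial total curvature for the logarithmic barrier. The other geodesics behave quite differently.

**Theorem 5.1** *For every $k\ge1$ there is a maximum flow problem, in standard form with $n=6k+3$ variables and a totally unimodular matrix, with the following property. For every $p$-normal barrier on $\mathbf R^n_{++}$, some affine-scaling trajectory $\gamma$ satisfies*
$$\mathcal I(\gamma)\ge\frac{2^k}{8\sqrt p}.$$
*For the logarithmic barrier, its starting point can be chosen with $M(x^0)\le5n4^k$, so that $\mathcal I(\gamma)\ge\sqrt{M(x^0)}/(18n)$.*

We use the counting network of Disser and Skutella [9], which simplifies a construction of Zadeh [21]. We rederive the property that we need.

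**[The network]**

The nodes are $v_i$ and $v_i'$ for $0\le i\le k$. The arcs are:

* a base arc $(v_0,v_0')$ of capacity $1$;
* for $1\le i\le k$, arcs $(v_i,v_{i-1})$ and $(v'_{i-1},v'_i)$ of capacity $2^{i-1}$;
* for $1\le i\le k$, uncapacitated *cross arcs* $(v_{i-1},v'_i)$ and $(v_i,v'_{i-1})$;
* an uncapacitated return arc $(v'_k,v_k)$.

The variables are the $4k+2$ arc flows and the $2k+1$ capacity slacks. The equations are the capacity equations and flow conservation at all nodes but one, so the matrix is totally unimodular. The objective $c^\top x$ is minus the flow on the return arc. Let $q$ be the auxiliary cost vector that equals $q_i=2^{i-1}-\frac12$ on the two cross arcs of level $i$ and vanishes elsewhere.

Let $z_0$ be the flow on the base arc. Let $\alpha_i,\beta_i$ be the flows on the two capacitated arcs of level $i$, and define $z_i=\alpha_i+\beta_i-z_{i-1}$. By conservation, the cross arcs of level $i$ carry $\alpha_i-z_{i-1}$ and $\beta_i-z_{i-1}$, and the return arc carries $z_k$.

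The attainable sequences $(z_i)$ are therefore exactly those with
$$0\le z_0\le1,\qquad z_{i-1}\le z_i\le2^i-z_{i-1},$$
and $q^\top x=\sum_iq_i(z_i-z_{i-1})$. All variables are at most $2^k$. Taking $z_0=1/2$ and small positive cross flows shows that $\mathcal P\ne\emptyset$.

**Lemma 5.2** (cf. [9, Lemma 1]) *Let $C_i(z)$ be the least cost of levels $1,\dots,i$ subject to $z_i=z\in[0,2^i]$. Then $C_i(0)=0$, and $C_i$ has slope $j$ on $[j,j+1]$ for $0\le j<2^i$.*

**Proof.** We have $C_0=0$ and
$$C_i(z)=\min\{C_{i-1}(z')+q_i(z-z')\mid0\le z'\le\min(z,2^i-z)\}.$$
By induction, all slopes of $C_{i-1}$ are smaller than $q_i$. So the largest admissible $z'$ is optimal. For $z\le2^{i-1}$ this gives $C_i(z)=C_{i-1}(z)$. On $[j,j+1]$ with $j\ge2^{i-1}$, the slope is $2q_i-(2^i-j-1)=j$. ■

Consequently, the function
$$V_0(\theta)=\min_{w\in\mathrm{cl}(\mathcal P)}\langle q+\theta c,w\rangle=\min_z\,(C_k(z)-\theta z)$$
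vanishes for $\theta\le0$. Its slope drops by one at each of $\theta=0,1,\dots,2^k-1$ and is constant otherwise.

**Proof of Theorem 5.1.** Put $\lambda=8p$ and $a=\lambda(q-c/2)$. For $t\ge0$, the geodesic $\gamma_{a,c}$ is the affine-scaling trajectory starting at $x^0=x(0)$. Its value function is $V(t)=\lambda V_0(t/\lambda-1/2)$.

On each interval $[\lambda j,\lambda(j+1)]$ with $0\le j<2^k$, the slope of $V$ drops by one at the midpoint. So each of these intervals has sag $\lambda/4=2p$. Lemma 3.2 gives the first assertion.

Now let $p=n$, and let $x^*$ be a maximum flow with $q^\top x^*=C_k(2^k)=2^{k-1}(2^k-1)$. Then $\langle a,x^*\rangle=\lambda4^k/2=4n4^k$. Since $F(0)\ge V(0)-n=-n$, Lemma 2.1 gives
$$M(x^0)\le n+\langle a,x^*\rangle-F(0)\le4n4^k+2n\le5n4^k .$$
The last assertion follows from $8\sqrt5<18$. ■

**Remark:** For the logarithmic barrier, exponential curvature also occurs from an explicit rational starting point with $O(n^2)$ bits per coordinate. Put $\lambda=24n2^k$ and $z_0=1/2$, and send $1/(\lambda q_i)$ along each cross arc of level $i$. Since $\sum_i1/q_i\le4$, every $z_i$ lies in $[1/2,3/4]$. So all variables other than the cross flows are at least $1/4$, and $s(x^0)=\lambda q+d$ with $0\le d\le4e$.

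It follows that $0\le V(t)-\lambda V_0(t/\lambda)\le4n2^k=\lambda/6$. Each interval $[\lambda(j-\frac12),\lambda(j+\frac12)]$ with $1\le j<2^k$ then has sag at least $\lambda/12\ge2n$. Thus $\mathcal I(\gamma)\ge(2^k-1)/(8\sqrt n)$.

We can now say how far from the central trajectory a polynomial bound persists. Let $\Phi(n,M)$ be the supremum of the total curvature of affine-scaling trajectories for the logarithmic barrier. The supremum is over linear programs with $n$ variables, a totally unimodular matrix and an optimal solution, and over starting points with $M(x^0)\le M$.

**Corollary 5.3** *There are absolute constants $c_1,c_2>0$ such that, for all sufficiently large $n$ and $4n\le M\le2^{n/4}$,*
$$c_1\frac{\sqrt M}{\log M}\ \le\ \Phi(n,M)\ \le\ c_2\Big(n^{2.5}\log n+n\sqrt{M\log M}\Big).$$

**Proof.** The upper bound is Theorem 4.2. For the lower bound, let $k\ge1$ be the largest integer with $2n+5(6k+3)4^k\le M$. Then $k\le n/8$, so $6k+3\le n$. By maximality, $4^k$ is at least a constant multiple of $M/k$.

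Take the instance of Theorem 5.1 and add $n-6k-3$ variables, each fixed to $1$ by its own equation. By (5), this leaves the curvature unchanged. It raises $M(x^0)$ by at most $2n$. The total curvature is at least $2^k/(8\sqrt{6k+3})$, and $k=O(\log M)$. ■

### 5.2 The worst geodesic of a bounded region

Suppose that $\mathcal P$ is bounded. Let $\sigma(\mathcal P)$ be the supremum, over all $a$ and $c$, of the number of linear pieces of $V$ on $\mathbf R$. This number is taken to be infinite if $V$ does not consist of finitely many linear pieces. For a simple polytope and generic $a$ and $c$, the pieces correspond to the vertices visited by the shadow-vertex simplex method [12].

**Corollary 5.4** *Let $\mathcal P$ be bounded.*

1. *For every cone and every $p$-normal barrier, $\sup_\gamma\mathcal I(\gamma)\ge(\sigma(\mathcal P)-1)/(8\sqrt p)$. In particular, if the total curvatures of all geodesics are uniformly bounded, then $\mathrm{cl}(\mathcal P)$ is a polytope.*
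2. *For linear programs with the logarithmic barrier, $\sup_\gamma\mathcal I(\gamma)=O(\sigma(\mathcal P)\,n^{2.5}\log(\bar\chi_A^*+n))$.*

**Proof.** Let $j$ be an integer smaller than $\sigma(\mathcal P)$. For some $a$ and $c$, there are $j$ disjoint compact intervals on none of which $V$ is affine. Replacing $(a,c)$ by $(\lambda a,\lambda c)$ multiplies every sag by $\lambda$. For large $\lambda$, Lemma 3.2 gives $\mathcal I\ge j/(8\sqrt p)$.

If $\sigma(\mathcal P)$ is finite, every planar linear image of $\mathrm{cl}(\mathcal P)$ is a polygon. By Klee's theorem [14], a compact convex set with this property is a polytope. This proves claim 1.

Claim 2 follows from Theorem 4.1, since $N(J)\le\sigma(\mathcal P)$. ■

As an application, consider the polytope of unit source-to-sink flows in a simple acyclic digraph with $v$ nodes, in which every arc lies on a source-to-sink path. Its matrix is totally unimodular, $n\le v^2$, and $V$ is the parametric shortest path cost. The largest possible number of pieces of this function is $v^{\Theta(\log v)}$. The lower bound is due to Carstensen [6] and the upper bound to Gusfield; see [11] for both. By Corollary 5.4, the worst total curvature of a geodesic in this class, for the logarithmic barrier, is $v^{\Theta(\log v)}$.

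## 6 Concluding discussion

The polynomial bound of Ohara and Tsuchiya does not extend to all geodesics of the feasible region. For well-conditioned linear programs with the logarithmic barrier, the curvature integral counts, up to polynomial factors, the changes of slope of a parametric program at resolution $n$. The central trajectory has small curvature because its parametric program has no such changes.

Three questions remain. First, our upper and lower bounds differ by polynomial factors in $n$, and we do not claim that these factors are sharp.

Second, we do not know whether the condition number can be removed from Corollary 5.4 at the price of a larger power of $n$.

Third, our results concern continuous trajectories and polygonal paths that stay near them. A discrete affine-scaling method (see [4]) need not stay near its initial trajectory, and we make no claim about its iteration count.
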